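# Data-driven output synchronization with unknown disturbances: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact output synchronization of heterogeneous discrete-time linear followers whose data contain unknown disturbances. The leader and the output matrices are known, the leader has simple eigenvalues on the unit circle, and trajectories must be bounded uniformly over all systems consistent with the data. Under an energy bound on the noise, two decoupled matrix inequality tests are necessary and sufficient for the existence of a linear time-invariant protocol with a common quadratic Lyapunov function. For an arbitrary compact noise set, we characterize when any causal protocol exists. In both cases we construct a distributed protocol, and no rank assumption is made on the data. Both results reduce to the conditions of Jiao et al. when all disturbances are recorded, and both apply to input-output data of autoregressive followers of known order.

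## I. Introduction

Output synchronization asks for local controllers that make the outputs of different agents follow a common signal. When the agent models are known, the problem is governed by the regulator equations and the internal model principle [2]–[4].

Jiao, van Waarde, Trentelman, Camlibel and Hirche [1, Theorem 4] replaced the models by data, using the informativity framework of [5], [6]. Their conditions are necessary and sufficient, provided that every disturbance in the experiment is recorded and the protocol has a prescribed feedforward form. They leave unknown disturbances and input-output data as open problems. A further characterization for exact data appears in [7].

With unknown disturbances, the systems consistent with the data generally have no common solution of the regulator equations. Approximate solutions give approximate synchronization in [8]. Internal models are studied in the informativity framework in [9]. The work closest to ours is [10], which obtains zero tracking error from noisy continuous-time data. It gives a sufficient linear matrix inequality (LMI) for a fixed controller structure, under a full rank assumption. Input-output data corrupted by the signal of a known exosystem are treated in [11]. Exact tests are available for quadratic stabilization from noisy data [12], but we are not aware of one for exact synchronization.

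Two lines of model-based research are also relevant. In robust regulation, solvability is known to separate into robust stabilization and conditions at the exosystem frequencies [13], [14]. Switching controllers can stabilize any compact set of stabilizable systems [15], [16], and switching or adaptive designs for tracking are given in [17], [18].

The present paper removes both restrictions of [1, Theorem 4]. We keep its assumptions on the leader and the outputs, and require trajectory bounds that are uniform over the consistent systems.

- For an energy bound on the noise, Theorem 6 decides whether there is a linear time-invariant (LTI) protocol with a common quadratic Lyapunov function. Necessity covers protocols of any order, including centralized ones. Sufficiency comes with a distributed LMI design.
- For any compact noise set, Theorem 9 decides whether there is any causal protocol. If so, a distributed nonlinear protocol converges exponentially without disturbances and has a linear asymptotic gain from disturbance to error. The followers may be nonsquare and may have zeros at eigenvalues of the leader.

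Section II fixes notation and Section III states the problem. Section IV collects preliminary results, and Section V contains the main results. Section VI gives an example that separates the two theorems, and Section VII concludes.

## II. Notation and graph theory

### A. Notation

We write $A^\top$, $A^*$ and $A^\dagger$ for the transpose, conjugate transpose and Moore–Penrose inverse. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $\|\delta\|_\infty=\sup_k|\delta(k)|$. For Hermitian $P$, put $P[a]=a^*Pa$. Vertical stacking is denoted by $\mathrm{col}$, and $\mathbf e_j$ is the $j$th unit vector. A matrix is *stable* if its spectral radius is less than one.

### B. Graph theory

The graph has nodes $0,1,\dots,N$, and node $0$ is the leader. The weight $a_{ij}\ge0$ is positive exactly when follower $i$ receives information from node $j\neq i$. We put $d_i=\sum_{j=0}^Na_{ij}$.

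## III. Problem formulation

The leader is the known system
$$x_r(k+1)=Sx_r(k),\qquad y_r(k)=Rx_r(k),\tag{1}$$
with $x_r\in\mathbb R^r$ and $y_r\in\mathbb R^p$. Follower $i$ is described by
$$x_i(k+1)=\bar A_ix_i(k)+\bar B_iu_i(k)+\bar E_iw_i(k)+\omega_i(k),\qquad y_i(k)=C_ix_i(k)+D_iu_i(k),\tag{2}$$
with $x_i\in\mathbb R^{n_i}$. The matrices $C_i,D_i$ are known, and $\bar A_i,\bar B_i,\bar E_i$ are unknown.

**Assumption 1.** The eigenvalues of $S$ are simple and have modulus one, and $(R,S)$ is observable.

**Assumption 2.** Every follower can be reached from the leader by a directed path.

After a change of coordinates, $S$ is orthogonal. Let $(\lambda_j,s_j)$, $j=1,\dots,r$, be its eigenpairs, chosen as a set closed under conjugation. By observability, $\rho_j:=Rs_j\ne0$.

An experiment of length $\tau$ gives the matrices $X_{i-},U_{i-},W_{i-}$ of samples of $x_i,u_i,w_i$ at times $0,\dots,\tau-1$. It also gives the matrix $X_{i+}$ of samples of $x_i$ at times $1,\dots,\tau$. Put $Y_{i-}=C_iX_{i-}+D_iU_{i-}$. The recorded disturbance $w_i$ may be absent.

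The disturbance $\omega_i$ is **not** recorded. We know only that its sample matrix lies in a given compact set $\mathcal N_i$. The consistent systems form the nonempty, possibly unbounded set
$$\Sigma_i=\{(A,B,E)\mid X_{i+}-AX_{i-}-BU_{i-}-EW_{i-}\in\mathcal N_i\}.\tag{3}$$
An important case is the *energy bound*
$$\mathcal N_i=\{\Omega\mid\Omega\Omega^\top\le\Phi_i\},\qquad\Phi_i\ge0.\tag{4}$$
The setting of [1] is $\Phi_i=0$.

A *protocol* is any deterministic rule that computes the inputs at time $k$ from its own initial state and the values of $x_r,x_1,\dots,x_N$ up to time $k$. It is *distributed* if each follower uses only its own state and messages from its in-neighbors.

**Definition 1.** A protocol achieves *uniform output synchronization* if the following hold for $w_i=0$, $\omega_i=0$, every initial state of the agents and the protocol, and all $i$:

- (a) $y_i(k)-y_r(k)\to0$ for every choice of systems in $\Sigma_1\times\dots\times\Sigma_N$;
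- (b) if $x_r(0)=0$, then $x_i(k)\to0$ for every such choice;
- (c) $x_i(k)$ and $u_i(k)$ are bounded, uniformly in $k$ and in this choice.

Property (c) says that the data certify some bound on the transients. The protocol designed in [1] has all three properties.

**Definition 2.** The data are *informative for uniform output synchronization* if such a protocol exists. They are *informative for quadratic output synchronization* if it can be chosen finite-dimensional and LTI, with one $\mathbf P>0$ satisfying $\mathbf A\mathbf P\mathbf A^\top<\mathbf P$ for every choice of systems. Here $\mathbf A$ is the closed-loop state matrix of the followers and the protocol.

**Problem 1.** Characterize both notions of informativity, and construct a distributed protocol whenever the data are informative.

## IV. Preliminary results

### A. Known results

We first recall the theorem to be extended.

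**Proposition 1** ([1, Theorem 4]). *Let $\mathcal N_i=\{0\}$ and let Assumption 1 hold. Suppose the follower graph has a spanning tree whose root receives $x_r$. Consider protocols made of the distributed observer of [1], with states $v_i$, and the laws $u_i=K_i(x_i-\Pi_iv_i)+\Gamma_iv_i$. One of them drives $y_i-y_r$, $v_i-x_r$ and $x_i-\Pi_iv_i$ to zero for all consistent systems if and only if, for each $i$:*

1. *$X_{i-}$ has a right inverse $G_i$ with $X_{i+}G_i$ stable and $W_{i-}G_i=0$;*
2. *some $M_i$ satisfies $X_{i+}M_i=X_{i-}M_iS$, $W_{i-}M_i=0$ and $Y_{i-}M_i=R$.*

We will use the projection lemma [19] and the strict S-lemma [20]. For positive semidefinite $q_1$, the latter is Finsler's lemma.

**Proposition 2.** *(i) If a Hermitian matrix $\Xi$ is positive definite on $\ker L_1$ and on $\ker L_2$, then $\Xi+L_1^*JL_2+L_2^*J^*L_1>0$ for some $J$.*

*(ii) Let $q_0,q_1$ be real quadratic forms such that $q_0(x)>0$ whenever $x\ne0$ and $q_1(x)\le0$. Then $tq_0+q_1$ is positive definite for some $t>0$.*

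### B. Reduction of the data

We now drop the index $i$ whenever a single follower is considered. Let $H=\mathrm{col}(X_-,U_-,W_-)$, and let the columns of $V\in\mathbb R^{\tau\times\ell}$ be an orthonormal basis of $\operatorname{im}H^\top\cap\ker W_-$. Define
$$\hat X_\pm=X_\pm V,\quad\hat U=U_-V,\quad\hat Y=Y_-V,\quad Z=\mathrm{col}(\hat X_-,\hat U).$$
Then $Z$ is injective and $\ker W_-=\operatorname{im}V\oplus\ker H$. If $\mathrm{col}(x(k),u(k))=Zg(k)$, the follower obeys
$$x(k)=\hat X_-g(k),\qquad y(k)=\hat Yg(k),\qquad x(k+1)=\Theta g(k)+\delta(k),\tag{5}$$
where $\Theta=[A\ \ B]Z$ and $\delta=Ew+\omega$. Let $\mathcal T$ be the set of all $\Theta$ arising from $\Sigma$.

**Lemma 3.** *The set $\mathcal T$ is compact, and*
$$\mathcal T=\{(X_+-\Omega)V\mid\Omega\in\mathcal N,\ (X_+-\Omega)(I-H^\dagger H)=0\}.\tag{6}$$
*Under (4), the matrix $Q:=\Phi-X_+(I-H^\dagger H)X_+^\top$ is positive semidefinite, and*
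$$\mathcal T=\{\hat X_+-Q^{1/2}\Delta\mid\Delta\in\mathbb R^{n\times\ell},\ \|\Delta\|\le1\}.\tag{7}$$

*Proof.* The constraint in (6) says that $X_+-\Omega=[A\ B\ E]H$ for some $(A,B,E)$. Multiplying by $V$ gives (6), and compactness follows.

Under this constraint, $\Omega\Omega^\top\le\Phi$ is equivalent to $\Omega H^\dagger H\Omega^\top\le Q$. Hence $Q\ge0$ and $(\Omega V)(\Omega V)^\top\le Q$, so $\Omega V=Q^{1/2}\Delta$ with $\|\Delta\|\le1$. Conversely, every such $\Delta$ arises from $\Omega=Q^{1/2}\Delta V^\top+X_+(I-H^\dagger H)$. ∎

The next lemma shows that no generality is lost in (5). It extends to arbitrary protocols an argument used for static feedback in [5].

**Lemma 4.** *If a protocol has property (c), then $\mathrm{col}(x(k),u(k))\in\operatorname{im}Z$ along every disturbance-free closed-loop trajectory. In particular, $\hat X_-$ has full row rank.*

*Proof.* Suppose the inclusion first fails at time $k$. Choose $q$ with $q^\top Z=0$ and $q^\top\mathrm{col}(x(k),u(k))=1$. The row $q^\top\mathrm{col}(X_-,U_-)$ vanishes on $\ker W_-$, so it equals $h^\top W_-$ for some $h$.

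Adding $t\mathbf e_1[q^\top\ \ {-h^\top}]$ to $[A\ B\ E]$ therefore gives a consistent system for every real $t$. This leaves the network trajectory unchanged up to time $k$ and adds $t\mathbf e_1$ to $x(k+1)$, which contradicts (c). The rank statement follows because $x(0)$ is arbitrary. ∎

## V. Data-driven output synchronization with unknown disturbances

### A. Linear time-invariant protocols

In this subsection the noise satisfies (4). Define
$$\Psi_j=\begin{bmatrix}\hat X_+-\lambda_j\hat X_-\\\hat Y\end{bmatrix},\qquad j=1,\dots,r.$$
For $\Theta=\hat X_+-Q^{1/2}\Delta$, the regulator equation at $\lambda_j$ is
$$\Psi_jg=\mathrm{col}(Q^{1/2}\Delta g,\ \rho_j),\qquad g\in\mathbb C^\ell.\tag{8}$$
Solvability for an open set of $\Delta$ has the following consequence.

**Lemma 5.** *Let $\mathcal O$ be open in $\mathbb R^{n\times\ell}$ or in $\mathbb C^{n\times\ell}$, and let (8) be solvable for all $\Delta\in\mathcal O$. If $\Psi_j^*\mathrm{col}(a,\zeta)=\Delta_0^*Q^{1/2}a$ for some $\Delta_0\in\mathcal O$, then $Qa=0$ and $\rho_j^*\zeta=0$.*

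*Proof.* Multiplying (8) by $\mathrm{col}(a,\zeta)^*$ gives $a^*Q^{1/2}(\Delta-\Delta_0)g+\zeta^*\rho_j=0$. Take $\Delta=\Delta_0+J\hat Y$ with $J$ real and small. Since $\hat Yg=\rho_j$, we obtain $a^*Q^{1/2}J\rho_j+\zeta^*\rho_j=0$ for all such $J$. Both claims follow, because $\rho_j\ne0$. ∎

We next describe the protocol. Let the columns of $F_j$ be a basis of $\hat Y\ker(\hat X_+-\lambda_j\hat X_-)\subseteq\mathbb C^p$. Choose conjugate bases for conjugate eigenvalues and real bases for real ones. By construction,
$$F_j^*\zeta=0\iff\Psi_j^*\mathrm{col}(a,\zeta)=0\ \text{ for some }a.\tag{9}$$
Put $\Lambda=\mathrm{diag}(\lambda_1I,\dots,\lambda_rI)$ and $\Upsilon=\mathrm{col}(F_1^*,\dots,F_r^*)$. A unitary change of coordinates makes this pair real, with $\Lambda$ orthogonal, and we keep the same symbols. This internal model has order at most $pr$; see [21] for reduced internal models under restricted perturbations. With $v_0=x_r$, the protocol is
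$$\begin{aligned}v_i(k+1)&=\frac1{1+d_i}S\Big(v_i(k)+\sum_{j=0}^Na_{ij}v_j(k)\Big),\\z_i(k+1)&=\Lambda_iz_i(k)+\Upsilon_i\big(y_i(k)-Rv_i(k)\big),\\u_i(k)&=K_i\,\mathrm{col}(x_i(k),z_i(k)).\end{aligned}\tag{10}$$
Its first line is the observer of [1], [4] with gain $S$. We can now state the first main result.

**Theorem 6.** *Let Assumptions 1 and 2 and the energy bounds (4) hold. The data are informative for quadratic output synchronization if and only if both of the following hold for every follower.*

1. *There is a symmetric $P>Q$ such that*
$$\begin{bmatrix}\hat X_+\\\hat X_-\end{bmatrix}\begin{bmatrix}\hat X_+\\\hat X_-\end{bmatrix}^\top>\begin{bmatrix}Q-P&0\\0&P\end{bmatrix}.\tag{11}$$
2. *There is $\mu>0$ such that*
$$\Psi_j\Psi_j^*\ge\begin{bmatrix}(1+\mu)Q&0\\0&\mu\rho_j\rho_j^*\end{bmatrix},\qquad j=1,\dots,r.\tag{12}$$

*When they hold, put $\mathbf X=\mathrm{col}(\hat X_+,\Upsilon\hat Y)$. Then the LMI*
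$$\begin{bmatrix}\mathbf P-\mathrm{diag}(Q,0)&0&\mathbf XL+\mathrm{diag}(0,\Lambda)\mathbf P\\0&I&-L\\\star&\star&\mathbf P\end{bmatrix}>0,\qquad\hat X_-L=[I\ \ 0]\mathbf P\tag{13}$$
*in $(\mathbf P,L)$ is feasible, where $\star$ is determined by symmetry. For any solution, (10) with $K=\hat UL\mathbf P^{-1}$ is a protocol as required.*

*Proof.* (⇐) *Step 1: a strict inequality at each eigenvalue.* We claim that
$$|\Psi_j^*\mathrm{col}(a,F_j\eta_j)|^2>Q[a]\quad\text{for all }(a,\eta_j)\ne0.\tag{14}$$
If the inequality fails, then (12) forces $Qa=0$ and $\Psi_j^*\mathrm{col}(a,F_j\eta_j)=0$. By (9), $\eta_j=0$. Evaluating (11) at $\mathrm{col}(a,-\bar\lambda_ja)$ then shows that $a=0$.

*Step 2: a Lyapunov matrix.* Write $\mathbf a=\mathrm{col}(a,\eta)$. We construct $\mathbf P>\mathrm{diag}(Q,0)$ such that, for all $(\mathbf a,b)\ne0$,
$$|\mathbf X^*\mathbf a-\hat X_-^*b|^2-Q[a]+\mathbf P[\mathbf a]-\mathbf P[\mathrm{col}(b,\Lambda^*\eta)]>0.\tag{15}$$
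Work in the complex coordinates, with $\eta=\mathrm{col}(\eta_1,\dots,\eta_r)$, and add the blocks of the internal model one at a time. With no blocks, (15) holds for $\mathbf P_0=P$ by (11).

Suppose it holds with $j-1$ blocks for a Hermitian $\mathbf P_{j-1}$ whose leading block is $P$. Set
$$\mathbf P_j=\begin{bmatrix}\mathbf P_{j-1}&J^*\\J&0\end{bmatrix}.$$
With $j$ blocks, $J$ enters (15) only through the term
$$2\operatorname{Re}\ \eta_j^*J\,\mathrm{col}\big(a-\lambda_jb,\ (1-\lambda_j\bar\lambda_1)\eta_1,\ \dots,\ (1-\lambda_j\bar\lambda_{j-1})\eta_{j-1}\big).$$
By Proposition 2(i), it suffices to check positivity on two subspaces. On $\eta_j=0$, it is the induction hypothesis. Since the eigenvalues are distinct, the other subspace is given by $b=\bar\lambda_ja$ and $\eta_1=\dots=\eta_{j-1}=0$. There the terms containing $P$ cancel, and (15) becomes (14).

This produces $\mathbf P_r$. Since $\Lambda$ is unitary, adding $t\,\mathrm{diag}(0,I)$ to $\mathbf P_r$ does not affect (15). For large $t$ the sum exceeds $\mathrm{diag}(Q,0)$, because $P>Q$. Return to real coordinates and take the real part to obtain $\mathbf P$.

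*Step 3: a gain.* The real form
$$\mathcal E(\mathbf a,q)=\mathbf P[\mathbf a]-Q[a]+|\mathbf X^\top\mathbf a-q|^2,\qquad q\in\mathbb R^\ell,$$
is positive definite. By (11), $\hat X_-$ has full row rank. Hence the map $(\mathbf a,\hat X_-^\top b)\mapsto\mathrm{col}(b,\Lambda^\top\eta)$ is well defined on a subspace. By (15), it is a strict contraction from the norm of $\mathcal E$ to the norm of $\mathbf P$.

Compose it with the $\mathcal E$-orthogonal projection onto that subspace. The result is a strict contraction on the whole space, of the form
$$(\mathbf a,q)\mapsto\mathrm{col}(0,\Lambda^\top\eta)+G^\top q,\qquad\hat X_-G=[I\ \ 0].$$
Put $\mathbf A_0=\mathbf XG+\mathrm{diag}(0,\Lambda)$ and substitute $q=\mathbf X^\top\mathbf a-h$. For all $(\mathbf a,h)\ne0$ we get
$$\mathbf P[\mathbf a]-\mathbf P[\mathbf A_0^\top\mathbf a-G^\top h]+|h|^2-Q[a]>0.\tag{16}$$
By a Schur complement, (13) holds with $L=G\mathbf P$. Conversely, every solution of (13) gives (16) with $G=L\mathbf P^{-1}$.

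With $K=\hat UG$, equations (5) hold for $g=G\,\mathrm{col}(x,z)$. The state matrix of $\mathrm{col}(x,z)$ is therefore
$$\mathbf A_\Delta=\mathbf A_0-\mathrm{col}(Q^{1/2},0)\Delta G.\tag{17}$$
Taking $h=\Delta^\top Q^{1/2}a$ in (16) gives $\mathbf A_\Delta\mathbf P\mathbf A_\Delta^\top<\mathbf P$ whenever $\|\Delta\|\le1$.

*Step 4: synchronization.* The errors $v_i-x_r$ have state matrix $\mathcal W\otimes S$, where $\mathcal W$ is nonnegative with row sums $1-a_{i0}/(1+d_i)$. By Assumption 2, all row sums of $\mathcal W^N$ are less than one, so $\mathcal W\otimes S$ is stable.

The network state matrix is block triangular and ranges over a compact set. A suitably weighted block diagonal matrix is thus a common Lyapunov matrix. This gives (b) and (c).

For (a), it suffices to consider the steady state for $v(k)=x_r(k)=\lambda_j^ks_j$. Write it as $g(k)=\lambda_j^kg$, and put $\zeta=\hat Yg-\rho_j$. The $j$th block of the internal model gives $F_j^*\zeta=0$. By (9), $\Psi_j^*\mathrm{col}(a,\zeta)=0$ for some $a$. Then (12) yields $Qa=0$ and $\rho_j^*\zeta=0$. Hence
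$$0=\mathrm{col}(a,\zeta)^*\Psi_jg=a^*Q^{1/2}\Delta g+\zeta^*(\zeta+\rho_j)=|\zeta|^2.$$

(⇒) Fix consistent systems for all other followers and regard them as part of the protocol. Let $\chi=\mathrm{col}(x,z)$ be the closed-loop state. Lemma 4 at time zero gives $\mathrm{col}(x,u)=Z(G\chi+G_rx_r)$, where $\hat X_-G=[I\ \ 0]$ and $\hat X_-G_r=0$. Thus
$$\chi(k+1)=\mathbf A_\Delta\chi(k)+\mathbf B_\Delta x_r(k).$$
The first block row of $[\mathbf A_\Delta\ \ \mathbf B_\Delta]$ is $(\hat X_+-Q^{1/2}\Delta)[G\ \ G_r]$, and the other rows do not depend on $\Delta$. In particular, (17) holds.

As $\Delta$ ranges over the real unit ball, $h=\Delta^\top Q^{1/2}a$ ranges over all real vectors with $|h|^2\le Q[a]$. The Lyapunov inequality and Proposition 2(ii) therefore give (16), after scaling $\mathbf P$. Let $P$ be the leading block of $\mathbf P$, and take $\mathbf a=\mathrm{col}(a,0)$. The choice $h=0$ gives $P>Q$. The choice $h=\hat X_+^\top a+\hat X_-^\top b$ gives (11), since $\hat X_-$ has full row rank.

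Inequality (16) also holds for complex vectors, and it persists when $Q[a]$ is replaced by $\kappa^2Q[a]$ for some $\kappa>1$. Hence $\mathbf A_\Delta$ is stable on
$$\mathcal O=\{\Delta\in\mathbb C^{n\times\ell}\mid\|\Delta\|<\kappa\}.$$
The function
$$g_\Delta=G(\lambda_jI-\mathbf A_\Delta)^{-1}\mathbf B_\Delta s_j+G_rs_j$$
is holomorphic on $\mathcal O$ and satisfies the first block row of (8). By (a), $\hat Yg_\Delta=\rho_j$ on the real unit ball. The identity theorem extends this to $\mathcal O$, so Lemma 5 applies.

If $|\Psi_j^*\mathrm{col}(a,\zeta)|^2<\kappa^2Q[a]$, then some $\Delta_0\in\mathcal O$ of rank at most one satisfies the equation in Lemma 5. This gives $Qa=0$, a contradiction. Therefore
$$\Psi_j\Psi_j^*\ge\kappa^2\,\mathrm{diag}(Q,0).$$
Also $\Psi_jg_0=\mathrm{col}(0,\rho_j)$, so
$$\Psi_j\Psi_j^*\ge|g_0|^{-2}\,\mathrm{diag}(0,\rho_j\rho_j^*).$$
A convex combination, with small weight on the second inequality, gives (12). ∎

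**Remark 1.** Statement 1 is a form of the known test for quadratic stabilization; compare [12]. The theorem shows that (12), which does not involve $P$, is exactly what synchronization adds. This is a data-based counterpart of the separation found in [13], [14], and it allows rank-deficient data and singular $Q$.

### B. Arbitrary causal protocols

Now let $\mathcal N$ be any compact set. Consider two conditions on the set $\mathcal T$ in (6).

- **(S)** For every $\Theta\in\mathcal T$, there is a right inverse $G$ of $\hat X_-$ with $\Theta G$ stable.
- **(R)** There is $\beta$ such that, for every $\Theta\in\mathcal T$, some real $M$ satisfies $\Theta M=\hat X_-MS$, $\hat YM=R$ and $\|M\|\le\beta$.

Both $G$ and $M$ may depend on the unknown $\Theta$, and the dependence need not be continuous.

If $\hat X_-$ has full row rank, we may apply $u=\hat Ug$ with $g=\hat X_-^\dagger x+(I-\hat X_-^\dagger\hat X_-)\nu$, where $\nu\in\mathbb R^\ell$ is free. Then
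$$x(k+1)=A_\Theta x(k)+B_\Theta\nu(k)+\delta(k),\qquad A_\Theta=\Theta\hat X_-^\dagger,\quad B_\Theta=\Theta-A_\Theta\hat X_-.\tag{18}$$
By the Hautus test for this pair, (S) is equivalent to the following:
$$\hat X_-\text{ and }\Theta-\lambda\hat X_-\text{ have full row rank for all }\Theta\in\mathcal T,\ |\lambda|\ge1.\tag{19}$$

Below, $c$ denotes constants that do not depend on the consistent system, the initial states, the disturbances or time. The first lemma follows the finite covering idea of [15], [16]. We prove the disturbance estimate that we need.

**Lemma 7.** *Under (S), there are right inverses $G_1,\dots,G_J$ of $\hat X_-$, a causal switching rule $\sigma$ driven by $\xi$, and $\gamma\in(0,1)$ with the following property. For all $\Theta\in\mathcal T$, the solutions of $\xi(k+1)=\Theta G_{\sigma(k)}\xi(k)+\varphi(k)$ satisfy*
$$|\xi(k)|\le c\gamma^{k-k_0}|\xi(k_0)|+c\max_{k_0\le t<k}|\varphi(t)|,\qquad k>k_0\ge0.\tag{20}$$

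*Proof.* A strict Lyapunov inequality persists under small changes of $\Theta$. By compactness, there are $G_1,\dots,G_J$, $c_0$ and $\gamma_0<1$ such that every $\Theta$ has an index $j$ with $\|(\Theta G_j)^k\|\le c_0\gamma_0^k$ for all $k$. Let $b\ge1$ bound all $\|\Theta G_j\|$. Choose positive integers $T_j$ successively so that
$$c_0\gamma_0^{T_j}b^{T_1+\dots+T_{j-1}}\le1/4.$$

The rule works in rounds. A round starting from $\xi_0$ applies $G_1$ for $T_1$ steps, then $G_2$ for $T_2$ steps, and so on. It stops after the first interval that ends with $|\xi|\le|\xi_0|/2$, or otherwise after the last interval.

Let $\bar\varphi$ be the largest $|\varphi|$ in the round. If all checks fail, the index belonging to $\Theta$ gives $|\xi_0|/2<|\xi_0|/4+c\bar\varphi$, so $|\xi_0|\le c\bar\varphi$. In either case the round ends with $|\xi|\le|\xi_0|/2+c\bar\varphi$. Rounds have bounded length, and $|\xi(k+1)|\le b|\xi(k)|+|\varphi(k)|$ always holds. Iterating over the complete rounds between $k_0$ and $k$ gives (20). ∎

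The second lemma finds an approximate solution of the regulator equations, even though $\Theta$ itself may not be identifiable. Define the compact convex set
$$\mathcal M=\{M\mid\hat YM=R,\ \|M\|\le\beta\}.$$

**Lemma 8.** *Assume (S) and (R), and let $\alpha>0$. There is an experiment on (18), of length $T_0=2n(\ell+1)$ and with $|\nu|\le\alpha$, that from any initial state returns $M\in\mathcal M$ with*
$$\alpha\|\Theta M-\hat X_-MS\|\le c\|\delta\|_\infty.$$
*The constant does not depend on $\alpha$.*

*Proof.* Apply $\nu(2nj)=\alpha\mathbf e_j$ for $j=1,\dots,\ell$, and $\nu=0$ at other times. Choose $\tilde\Theta\in\mathcal T$ whose disturbance-free response from $x(0)$ is closest to the measured response, in the maximum norm on $[0,T_0]$. Write $(A,B)$ and $(\tilde A,\tilde B)$ for the pairs (18) of $\Theta$ and $\tilde\Theta$.

The two disturbance-free responses differ by at most $c\|\delta\|_\infty$. Their difference at time $k$ is $\sum_{j=0}^\ell\varepsilon_j(k-2nj)$, where $\varepsilon_j(t)=0$ for $t\le0$ and, for $t\ge1$,
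$$\varepsilon_0(t)=(A^t-\tilde A^t)x(0),\qquad\varepsilon_j(t)=\alpha(A^{t-1}B-\tilde A^{t-1}\tilde B)\mathbf e_j\quad(j\ge1).$$
By Cayley–Hamilton, each $\varepsilon_j$ satisfies on $t\ge1$ a monic recursion of order $2n$ with uniformly bounded coefficients. A bound $c\|\delta\|_\infty$ on its first $2n$ values thus extends to all $t\le T_0$. Only $\varepsilon_0,\dots,\varepsilon_j$ contribute when $2nj<k\le2n(j+1)$. Induction on $j$ gives
$$\alpha\|A^tB-\tilde A^t\tilde B\|\le c\|\delta\|_\infty,\qquad0\le t\le n.$$
The identity
$$(A-\tilde A)\tilde A^t\tilde B=A(\tilde A^t\tilde B-A^tB)+(A^{t+1}B-\tilde A^{t+1}\tilde B)$$
then gives the same bound on $\alpha\|(A-\tilde A)\tilde A^t\tilde B\|$ for $t<n$.

Return the matrix $M$ that (R) provides for $\tilde\Theta$, and put $\Pi=\hat X_-M$. Let $G$ be the gain belonging to $\tilde\Theta$ in the proof of Lemma 7. Put $A_G=\tilde\Theta G=\tilde A+\tilde BG$. From $\Pi S=\tilde A\Pi+\tilde BM$ we obtain
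$$\Pi s_j=(\lambda_jI-A_G)^{-1}\tilde B(M-G\Pi)s_j.$$
Since $|\det(\lambda_jI-A_G)|\ge(1-\gamma_0)^n$, this inverse is a polynomial in $A_G$ of degree less than $n$ with uniformly bounded coefficients. Expanding the powers of $A_G$ gives $\Pi=\sum_{t<n}\tilde A^t\tilde BJ_t$ with $\|J_t\|\le c$. The claim now follows from
$$\Theta M-\hat X_-MS=(A-\tilde A)\Pi+(B-\tilde B)M.\qquad∎$$

These lemmas lead to the second main result.

**Theorem 9.** *Let Assumptions 1 and 2 hold, and let the sets $\mathcal N_i$ be compact. The data are informative for uniform output synchronization if and only if (S) and (R) hold for every follower.*

*When they hold, there are a distributed, nonlinear, time-varying protocol and constants $c>0$, $\gamma\in(0,1)$ with the following property. For all consistent systems, all initial states and all bounded unmeasured disturbances $\delta_i=E_iw_i+\omega_i$,*
$$\begin{aligned}|x_i(k)|+|u_i(k)|&\le c\big(\gamma^k|x_i(0)|+|x_r(0)|+\|\delta_i\|_\infty\big),\\|y_i(k)-y_r(k)|&\le c\gamma^k\big(|x_i(0)|+|x_r(0)|\big)+c\|\delta_i\|_\infty,\\\limsup_{k\to\infty}|y_i(k)-y_r(k)|&\le c\limsup_{k\to\infty}|\delta_i(k)|.\end{aligned}\tag{21}$$
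*The protocol does not need to know a bound on $\delta_i$.*

*Proof.* (⇐) The estimates (21) imply (a)–(c), so it suffices to establish them.

*Step 1: initialization.* Choose a spanning tree rooted at the leader, and let $\pi(i)$ be the parent of $i$. Set $v_i(k+1)=Sv_{\pi(i)}(k)$, with $v_0=x_r$. Whatever the values $v_i(0)$, each follower knows $x_r(k)$ for $k\ge N$. It therefore knows the constant $\alpha=|x_r(k)|$. Until time $N$ it applies $\nu=0$.

If $\alpha=0$, Lemma 7 with $\xi=x$ proves (21). Otherwise the follower runs the experiment of Lemma 8. Up to its end, $x$, $u$ and $y-y_r$ are bounded by $c(|x(0)|+\alpha+\|\delta\|_\infty)$. Afterwards the follower applies $u=\hat Ug$, where
$$g(k)=M(k)x_r(k)+G_{\sigma(k)}\xi(k),\qquad\xi(k)=x(k)-\hat X_-M(k)x_r(k).$$
The matrices $M(k)\in\mathcal M$ are specified below. We have $y-y_r=\hat YG_\sigma\xi$, and $\xi$ obeys the system of Lemma 7 with
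$$\varphi(k)=\big(\Theta M(k)-\hat X_-M(k)S\big)x_r(k)+\hat X_-\big(M(k)-M(k+1)\big)x_r(k+1)+\delta(k).\tag{22}$$

Give $\mathcal M$ the distance $\alpha\|M-M'\|$, and define
$$f(M)=\sup_{k\in\mathbb Z}\big|(\Theta M-\hat X_-MS)S^kx_r(0)\big|.$$
This unknown function is convex and $c$-Lipschitz, and by (R) it vanishes somewhere on $\mathcal M$. All powers of $S$ are combinations of $I,\dots,S^{r-1}$ with bounded coefficients. Hence $f(M)$ is at most $c$ times the maximum of the same expression over any $r$ consecutive values of $k$.

*Step 2: measuring $f$ up to a constant factor.* Divide time into slots of $T>r$ instants, with $M(k)$ constant on each slot. Choose $T$ so that $c\gamma^{T-r}\le1/4$ for the constants in (20). Let $\vartheta_t$ be the largest $|\xi|$ at the last $r+1$ instants of slot $t$. Suppose $M$ is used on slots $t-1$ and $t$, and $|\delta|\le\bar\delta$ there. The dynamics of $\xi$, together with (22) and (20), give
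$$f(M)\le c(\vartheta_t+\bar\delta),\qquad\vartheta_t\le\tfrac14\vartheta_{t-1}+c\big(f(M)+\bar\delta\big).\tag{23}$$

To take a *reading* at $M$, hold $M$ until two consecutive slots using it satisfy $\vartheta_t>\vartheta_{t-1}/2$. Then return $\vartheta=\vartheta_t>0$. By (23), there is a constant $\kappa\ge1$, fixed in advance, such that every completed reading satisfies
$$f(M)\le\kappa(\vartheta+\bar\delta),\qquad\vartheta\le\kappa\big(f(M)+\bar\delta\big).\tag{24}$$
Enlarge $\kappa$ so that $f$ is $\kappa$-Lipschitz. A reading may last forever; Step 4 covers this case.

*Step 3: updating $M$.* The update proceeds in sweeps. Each sweep starts from a base point $M^0$ and a reading $\epsilon$ taken there. The first base point is the output of Lemma 8.

Choose a finite $\epsilon/(4\kappa^2)$-net in $\mathcal M$. For each net point in turn, move towards it from $M^0$ along the segment, in one or more equal steps of length at most $\epsilon$. Take a reading after each step, and proceed as follows.

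- If the reading is at most $\epsilon/2$, start the next sweep from the current point and reading.
- Otherwise, if the reading exceeds $3\kappa^2\epsilon$ or the net point has been reached, retrace the steps to $M^0$, one per slot, and turn to the next net point.

If the net is exhausted, start the next sweep with a new reading at $M^0$.

Let $\bar\delta$ be the supremum of $|\delta|$ from the start of the reading that produced $\epsilon$ onwards. Every point visited in the sweep is within distance $\epsilon$ of a point with a reading of at most $3\kappa^2\epsilon$. By (24) and (22), throughout the sweep,
$$f(M(k))+|\varphi(k)|\le c(\epsilon+\bar\delta).\tag{25}$$
We claim that, if the sweep ends, the reading $\epsilon'$ that starts the next one satisfies
$$\epsilon'\le\max\{\epsilon/2,\ c\bar\delta\}.\tag{26}$$
If $\bar\delta>\epsilon/(4\kappa)$, this follows from (24) and (25).

Suppose instead that $\bar\delta\le\epsilon/(4\kappa)$. Then $f(M^0)\le2\kappa\epsilon$, and some net point $M'$ has $f(M')\le\epsilon/(4\kappa)$. By convexity, $f\le2\kappa\epsilon$ on the segment between them. All readings on that segment are therefore at most $3\kappa^2\epsilon$, so it is not abandoned. A reading at $M'$ is at most $\epsilon/2$. Thus the sweep ends by the first rule, which proves (26).

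*Step 4: the estimates.* By Lemma 8, the first base point has $f\le c\|\delta\|_\infty$. Then (24)–(26) give $\|\varphi\|_\infty\le c\|\delta\|_\infty$.

If every reading ends, there are infinitely many sweeps, and (25) and (26) give
$$\limsup|\varphi(k)|\le c\limsup|\delta(k)|.$$
If some reading never ends, then $M(k)$ is eventually constant and $\vartheta_t\to0$. The first inequality in (23) then gives the same conclusion. All three estimates in (21) now follow from (20).

(⇒) By Lemma 4, $\hat X_-$ has full row rank and disturbance-free trajectories obey (5). If $a^*(\Theta-\lambda\hat X_-)=0$ with $a\neq0$, then $a^*x(k)=\lambda^ka^*x(0)$. Property (b) forces $|\lambda|<1$. This proves (19), and hence (S).

Run the closed loop from $x_r(0)=\mathbf e_1,\dots,\mathbf e_r$, keeping the other initial states fixed. Collect the resulting vectors $g(k)$ as the columns of $\Gamma(k)$. By (c) and injectivity of $Z$, we have $\|\Gamma(k)\|\le\beta$, with $\beta$ independent of $k$ and $\Theta$. Moreover,
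$$\hat X_-\Gamma(k+1)=\Theta\Gamma(k),\qquad\hat Y\Gamma(k)-RS^k\to0.$$
The averages $M_T=T^{-1}\sum_{k=0}^{T-1}\Gamma(k)S^{-k}$ satisfy $\|M_T\|\le\beta$, $\hat YM_T\to R$ and
$$\Theta M_T-\hat X_-M_TS=T^{-1}\hat X_-\big(\Gamma(T)S^{-T}-\Gamma(0)\big)S\to0.$$
Any limit point of $M_T$ proves (R). ∎

For energy bounds, the quantifier over $\Theta$ can be eliminated if an arbitrarily small noise margin is required. We use an expression from the theory of real perturbation values [22]:
$$\psi(h,a)=h^*h-a^*Qa+|h^\top h-a^\top Qa|.$$

**Proposition 10.** *Let Assumptions 1 and 2 and (4) hold. The data are informative for uniform output synchronization under the enlarged bounds $\Phi_i+\mu Q_i$, for some $\mu>0$, if and only if for every follower:*

1. *$\hat X_-$ has full row rank, and $\psi\big((\hat X_+-\lambda\hat X_-)^*a,a\big)>0$ for all complex $a\ne0$ and all $|\lambda|\ge1$;*
2. *for each $j$, $\psi\big(\Psi_j^*\mathrm{col}(a,\zeta),a\big)\le0$ implies $Qa=0$ and $\rho_j^*\zeta=0$.*

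*Proof.* A real $\Delta$ with $\|\Delta\|\le1$ and $h=\Delta^\top Q^{1/2}a$ exists exactly when
$$|\operatorname{Re}(\theta h)|\le|\operatorname{Re}(\theta Q^{1/2}a)|\quad\text{for all complex }\theta\text{ with }|\theta|=1.$$
Since $2|\operatorname{Re}(\theta h)|^2=h^*h+\operatorname{Re}(\theta^2h^\top h)$, this is equivalent to $\psi(h,a)\le0$. Statement 1 is therefore (19). Enlarging the bound replaces the unit ball in (7) by the ball of radius $\sqrt{1+\mu}$.

(⇐) By statement 2, the left kernel of $\Psi_j-\mathrm{col}(Q^{1/2}\Delta,0)$ is the same for all real $\|\Delta\|\le1$, and it is orthogonal to $\mathrm{col}(0,\rho_j)$. Its vectors have $Qa=0$, so they lie in the left kernel for every $\Delta$. Rank is lower semicontinuous, so the left kernel is unchanged on a slightly larger closed ball.

On that ball (8) is solvable, and its minimum norm solution $g_j$ is continuous in $\Delta$, hence bounded. Setting $Ms_j=g_j$ gives a real $M$ as in (R). Condition (S) also persists on a slightly larger ball, so Theorem 9 applies.

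(⇒) Theorem 9 gives (19) and solvability of (8) on the larger ball. Lemma 5 then gives statement 2. ∎

### C. Recorded disturbances and input-output data

We finish with two special cases. In the second, as in [23], a follower is an autoregressive system
$$y(k+1)=\sum_{t=0}^{l-1}\big(A_ty(k-t)+B_tu(k-t)\big)+\omega^y(k)\tag{27}$$
with known order $l$, unknown coefficients and arbitrary initial values. Only $u$ and $y$ are measured, and the sample matrix of $\omega^y$ lies in a compact set $\mathcal N^y$. We put
$$x(k)=\mathrm{col}\big(y(k),\dots,y(k-l+1),u(k-1),\dots,u(k-l+1)\big),$$
together with $C=[I\ \ 0]$, $D=0$ and $\mathcal N=\{\mathrm{col}(\Omega,0)\mid\Omega\in\mathcal N^y\}$.

**Proposition 11.** *Let Assumptions 1 and 2 hold.*

*(i) If all $\mathcal N_i=\{0\}$, both notions in Definition 2 are equivalent to statements 1 and 2 of Proposition 1.*

*(ii) Theorems 6 and 9 and Proposition 10 hold for followers (27), with $\Sigma_i$ replaced by the set of consistent autoregressive models. The protocols then use only inputs, outputs and the observer messages.*

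*Proof.* (i) Here $\mathcal T=\{\hat X_+\}$, and $X_\pm$, $Y_-$ vanish on $\ker H$. Since $\ker W_-=\operatorname{im}V\oplus\ker H$, conditions (S) and (R) are the statements of Proposition 1. They are necessary for both notions by Theorem 9.

If they hold, combine the observer in (10) with $u=\hat U\big(G(x-\hat X_-Mv)+Mv\big)$. This is the design of [1]. It gives the same stable, synchronizing closed loop for all consistent systems, so both notions hold.

(ii) Replacing the lower block rows of an element of (3) by the known shift rows does not change $[A\ B]H$. The autoregressive models therefore generate the same set $\mathcal T$. The perturbation in Lemma 4 changes only the first row, so it preserves the autoregressive form. All later arguments use $\Sigma$ only through $\mathcal T$ and Lemma 4. ∎

Part (i) strengthens [1] in its own setting. If the conditions of [1] fail, then no nonlinear, time-varying or centralized protocol achieves uniform output synchronization.

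## VI. Illustrative example

Let $S=R=1$, and take any graph satisfying Assumption 2. Since the conditions are checked follower by follower, consider one scalar follower with output $y=Cx+u$, no recorded disturbance, and data
$$X_-=[0\ \ 1],\qquad X_+=[1\ \ 3],\qquad U_-=[1\ \ 0],\qquad\Phi=\epsilon^2>0.$$
Here $V=I$ and $Q=\epsilon^2$. The consistent systems form the disc $(A-3)^2+(B-1)^2\le\epsilon^2$. They have no common solution of the regulator equations, so the design of [1] is unavailable for every $\epsilon>0$.

Statement 1 of Theorem 6 asks for $P>\epsilon^2$ with $(10-\epsilon^2+P)(1-P)>9$. This is possible exactly when $\epsilon<1/\sqrt{10}$. Since
$$\Psi_1=\begin{bmatrix}1&2\\1&C\end{bmatrix},$$
statement 2 holds exactly when $\epsilon<\epsilon_C:=|C-2|/\sqrt{1+C^2}$.

Condition (S) holds exactly when $\epsilon<1$. In that range, (R) holds exactly when the disc misses the line $A-1=BC$, that is, when $\epsilon<\epsilon_C$. The exact ranges of informativity for two outputs are as follows.

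| Output | Quadratic synchronization | Uniform synchronization |
|---|---|---|
| $C=1$ | $\epsilon<1/\sqrt{10}\approx0.316$ | $\epsilon<1/\sqrt2\approx0.707$ |
| $C=12/5$ | $\epsilon<2/13\approx0.154$ | $\epsilon<2/13\approx0.154$ |

In particular, neither statement of Theorem 6 implies the other.

The gap for $C=1$ is not caused only by the common Lyapunov function. Suppose an LTI protocol gives a stable closed loop for $A=3$ and all $B=1+t$ with $|t|\le\epsilon$. Let $T(z)$ be the transfer function from $\delta$ to $u$ at $t=0$. Then $T(\infty)=0$, $T(3)=-1$, and $1-tT(z)\ne0$ for $|z|\ge1$.

Thus $\epsilon T$ omits $(-\infty,-1]\cup[1,\infty)$. The complement of these rays is the conformal image of the unit disc under $s\mapsto2s/(1+s^2)$. As in the classical gain margin argument, Schwarz's lemma in the variable $1/z$ gives
$$\epsilon\le\frac{2/3}{1+1/9}=\frac35.$$
For $3/5<\epsilon<1/\sqrt2$, Theorem 9 therefore gives exact synchronization, although no LTI protocol stabilizes all consistent systems.

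## VII. Conclusions and future work

For a known leader with simple eigenvalues on the unit circle, we have characterized when data with unknown disturbances allow exact output synchronization with uniform trajectory bounds. One characterization covers LTI protocols with a common quadratic Lyapunov function under energy bounds. The other covers all causal protocols under compact noise sets.

The protocol of Theorem 9 uses an exhaustive search and its constants may be large, so an efficient replacement would be useful. We also leave open the case of LTI protocols without a common Lyapunov function, and that of leaders with unbounded trajectories.
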